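# Exchanges and Thresholds: Short Proofs of the SimplexWater and HeavyWater Detection Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A distortion-free watermark couples the next token of a large language model (LLM) with random side information so as to raise an expected score. Tsur et al. determined the worst-case increase in this score for two watermarks: SimplexWater, which is minimax optimal among binary scores, and HeavyWater, whose scores are random. We give short, self-contained proofs of both results. The binary optimum, in the corrected form stated in their revised paper, follows by exchanging two tokens in an optimal coupling. No transport problem is solved and no extreme points are needed. The HeavyWater limit follows from concavity and the law of large numbers for three averages, and it holds for every integrable score distribution. An exchange along a cycle also proves their convergence theorem for the Gumbel watermark, with an explicit error bound.

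## 1 Introduction

Many LLM watermarks are detected by averaging a score $f(x,s)$ over observed tokens $x$ and shared side information $s$. The *detection gap* is the amount by which watermarking raises the expectation of this score. Tsur et al. [1, 2] study the smallest gap over all next-token distributions whose largest probability is at most $\lambda\in[\frac12,1)$.

They have one main result for each of their watermarks. For binary scores on $m$ tokens, the worst-case gap is at most $\min\{\frac{m}{4(m-1)},1-\lambda\}$, and SimplexWater attains this value. For the i.i.d. scores of HeavyWater, the worst-case gap converges to an integral of a quantile function as the side-information alphabet grows.

The version of the binary result matters. The value $\frac{m(1-\lambda)}{2(m-1)}$ stated in [1] is false in general, as Appendix A shows. Its authors corrected it in the revised version [2], and we prove the corrected statement.

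**Our goal** *is to prove these results while solving as little of the transport problem as possible.* For binary scores, we only use the fact that an optimal coupling cannot be improved by a swap. For random scores, we fix a threshold rule in advance. It is exactly optimal for a token distribution close to the desired one, and concavity controls the difference.

The **main contributions** are:

- We prove the optimality of SimplexWater without concavity, extreme points, or a closed form for the transport value. The argument gives the exact optimum over side-information alphabets for every vocabulary size.
- We prove the HeavyWater limit without asymptotics of order statistics, uniform laws of large numbers, or Riemann sums. A finite first moment suffices, and atoms are allowed.
- We prove convergence to the Gumbel watermark without Kantorovich duality or epi-convergence.

Theorems 1–4 are numbered as in [1, 2]. The proofs invoke no result from those papers, and the strong law of large numbers is the only limit theorem used.

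### Related Works

**Binary Scores.** The argument in [1] reduces to two-token distributions by concavity and then solves the transport problem case by case. The revision [2] expresses the two-token value as a minimum of three terms in directed disagreement counts. Our proof bypasses both the reduction and the formula. We retain the balanced simplex code of [2] and Plotkin's counting argument [3]. Balanced vocabulary partitions, which we use for general $m$, appear in [4]. The block of zero scores in our exchange argument is a device familiar from the Frobenius–König theorem.

**Tail Integrals.** The proof of Theorem 4 in [1] brackets order statistics by the Glivenko–Cantelli theorem and then takes limits of perturbed Riemann sums. We keep its first step, the reduction to two tokens, and replace the rest. The two-token limit is a form of the known strong law for expected shortfall. Acerbi and Tasche [5, Proposition 4.1] deduce that law from a general theorem on order statistics, and Shapiro [6] proves consistency and epi-convergence for a wider class of risk measures. Another standard route is $L^1$ convergence of the empirical quantile function. Our argument needs convergence of only three scalar averages. Its ingredients are the classical quantile transform, also used in [5], and the Neyman–Pearson comparison.

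**The Gumbel Watermark.** This watermark is due to Aaronson [7]. The link between argmax rules and optimal transport is known in discrete choice [8], and Gloaguen et al. [9] derive the Gumbel watermark as an optimizer for continuous side information. The passage from finite side information to this limit is made in [1] by epi-convergence of dual problems. We instead use the acyclic exchange graph of Bansil and Kitagawa [10, Section 2.1], in a finite version that we prove in full.

## 2 LLM Watermarking Framework

Fix a vocabulary $\mathcal X=[1:m]$ with $m\ge2$ and a number $\lambda\in[\frac12,1)$. The side information $S$ has the uniform distribution $P_S$ on $\mathcal S=[1:k]$. A score function $f$ is a real $m\times k$ table with rows $f_x=f(x,\cdot)$. For $v\in\mathbb R^k$ we write $\langle v\rangle=\frac1k\sum_s v_s$. Operations on vectors are entrywise.

**The Optimization Problem.** For a token distribution $P_X$, the detection gap is

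$$
\Psi_f(P_X)=\max_{P_{XS}}\Big(\mathbb E_{P_{XS}}[f(X,S)]-\mathbb E_{P_XP_S}[f(X,S)]\Big),\tag{1}
$$

where $P_{XS}$ ranges over couplings of $P_X$ and $P_S$. This is an optimal transport (OT) problem. Its worst-case value is

$$
D(f)=\min_{P_X\in\mathcal P_\lambda}\Psi_f(P_X),\qquad \mathcal P_\lambda=\{P_X:\max_xP_X(x)\le\lambda\}.
$$

In the notation of [1], $D_{\rm gap}(m,k,\lambda,\mathcal F_{\rm bin})$ is the maximum of $D(f)$ over $\{0,1\}$-valued tables. The random variable $D^{[P_F]}_{\rm gap}(m,k,\lambda)$ is $D(f)$ for a table with i.i.d. entries of law $P_F$.

**Two Tokens.** For $i\ne j$, a coupling of $p\delta_i+(1-p)\delta_j$ with $P_S$ is specified by the numbers $a_s=\Pr(X=i\mid S=s)$. In this case definition (1) reads

$$
g_{ij}(p):=\Psi_f\big(p\delta_i+(1-p)\delta_j\big)=\max_{a\in[0,1]^k,\ \langle a\rangle=p}\big\langle (a-p)(f_i-f_j)\big\rangle.\tag{2}
$$

**Exchanges.** The next fact is the finite case of cyclical monotonicity [11, Chapter 5].

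**Lemma 1 (Exchange).** *If an optimal coupling gives positive mass to each of $(x_1,s_1),\dots,(x_r,s_r)$, then, with $x_{r+1}=x_1$,*

$$
\sum_{\ell=1}^r f(x_\ell,s_\ell)\ \ge\ \sum_{\ell=1}^r f(x_{\ell+1},s_\ell).
$$

*Proof.* Move the same small mass from $(x_\ell,s_\ell)$ to $(x_{\ell+1},s_\ell)$ for every $\ell$. Both marginals are preserved, so the expected score cannot increase. ∎

## 3 SimplexWater: Binary Scores by Exchanging Two Tokens

The rows of a binary table form a code. We first relate the worst-case gap to the distance of that code.

**Proposition 1.** *Let $f$ be binary, and let $d$ be the minimum Hamming distance between $f_i$ and $f_j$ over $i\ne j$. Then*

$$
D(f)\le\min\Big\{\frac d{2k},\,1-\lambda\Big\},
$$

*with equality if all rows have the same number of ones.*

The proof is in Appendix B.1. For the upper bound, we add the gaps of a two-token distribution and its mirror image. For the lower bound, we look at the columns where an optimal coupling can emit a token of score zero. If two rows vanish on all those columns, there are few such columns. Otherwise a single token is responsible for every zero score, and each other token outscores it whenever emitted.

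Plotkin's count now bounds all binary tables at once. Put

$$
c_m=\frac{\lfloor m^2/4\rfloor}{m(m-1)}\le\frac{m}{4(m-1)},
$$

where equality holds for even $m$.

**Theorem 1 (Upper Bound for Binary Scores).** *For every $k$,*

$$
D_{\rm gap}(m,k,\lambda,\mathcal F_{\rm bin})\le\min\{c_m,\,1-\lambda\}.\tag{3}
$$

**Attaining the Bound.** SimplexWater uses the following table, together with an optimal coupling in (1).

**Definition 1 (Balanced Simplex Code [2]).** Let $m=2^r$ and $k=2(m-1)$. Identify tokens with vectors $x\in\mathbb F_2^r$, and columns with pairs $(v,e)\in(\mathbb F_2^r\setminus\{0\})\times\mathbb F_2$. Set

$$
f_{\rm bal}\big(x,(v,e)\big)=x\cdot v+e \pmod 2.
$$

**Theorem 2 (Optimality of SimplexWater).** *If $m$ is a power of two, then*

$$
D(f_{\rm bal})=\min\Big\{\frac m{4(m-1)},\,1-\lambda\Big\},
$$

*so SimplexWater attains (3). For arbitrary $m$, the bound is attained by the table whose columns are the indicators of all $\lfloor m/2\rfloor$-element subsets of $\mathcal X$.*

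Theorems 1 and 2 are proved in Appendices B.2 and B.3.

## 4 HeavyWater: Random Scores by Fixing the Rule First

Now let the scores be i.i.d. For almost sure statements, the table is the first $k$ columns of one infinite array, and $m$ is fixed. If a fresh table is drawn for each $k$, the limits below still hold in probability, since each table has the same law as before.

**Gumbel Scores.** Fix $P_X$ and discard tokens of probability zero. Given column $s$ of a table of Gumbel$(0,1)$ scores, the Gumbel watermark outputs

$$
T(s)=\arg\max_x\,\{f(x,s)+\log P_X(x)\}.
$$

Let $\widehat P_k$ be the empirical distribution of $T(1),\dots,T(k)$.

**Theorem 3 (Convergence to the Gumbel Watermark).** *Almost surely, every optimal coupling $P^*_{XS}$ in (1) satisfies*

$$
P^*_{XS}\big(X\ne T(S)\big)\le m\,\|\widehat P_k-P_X\|_1,
$$

*and the right-hand side tends to zero as $k\to\infty$.*

Thus the OT watermark and the Gumbel watermark output the same token with probability tending to one. The proof is in Appendix B.4.

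**General Scores.** The guarantee behind HeavyWater concerns the value of the OT problem.

**Theorem 4 (Limiting Detection Gap).** *Let $P_F$ have a finite first moment. Let $F$ be the distribution function of the difference of two independent samples from $P_F$, and let $Q(u)=\inf\{z:F(z)\ge u\}$. Then, almost surely,*

$$
\lim_{k\to\infty}D^{[P_F]}_{\rm gap}(m,k,\lambda)=\int_{1-\lambda}^1Q(u)\,du.
$$

The proof is in Appendix B.5. The difficulty is that giving a token mass exactly $\lambda$ requires a threshold that depends on the whole sample. We use the deterministic threshold $Q(1-\lambda)$ and accept whatever mass $\beta$ it produces. The gap at $\beta$ is then expressed exactly by i.i.d. averages. Since $g_{ij}$ is nonnegative and concave, moving from $\beta$ to $\lambda$ changes it by a factor tending to one, however large the scores are.

The hypothesis includes all the continuous, finite-variance distributions considered in [1, 2]. In particular, it includes the lognormal distribution used by HeavyWater, which does not satisfy the sub-exponential assumption made in the proof in [1].

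## 5 Conclusion

The optimality of SimplexWater follows from one exchange inequality, the sum of two mirror-image gaps, and Plotkin's count. The HeavyWater limit follows from a fixed threshold and concavity. Exchanging along longer cycles gives the Gumbel limit. Like the original theorems, these results concern exact OT with uniform side information. They do not address Sinkhorn regularization, tilting, or hashing.

---

# Supplementary Material

## A Additional Information on Related Works

We record why the correction made in [2] is necessary.

**The earlier upper bound fails.** Take $m=k=4$, $\lambda=\frac34$ and $f(x,s)=\mathbf 1\{x=s\}$. The rows have equal weight and distance $2$, so Proposition 1 gives $D(f)=\frac14$. Theorem 1 of [1] would bound this by $\frac{m(1-\lambda)}{2(m-1)}=\frac16$.

**The code must be balanced.** The simplex code of [1] is the part of Definition 1 with $e=0$. It has one zero row, and its other rows have mean $\frac m{2(m-1)}$. Put mass $\lambda$ on the zero row and $1-\lambda$ on another. The watermarked expected score is at most $1-\lambda$, so the gap is at most

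$$
(1-\lambda)\Big(1-\frac m{2(m-1)}\Big)=\frac{(m-2)(1-\lambda)}{2(m-1)}.
$$

This is smaller than the value asserted in Theorem 2 of [1].

## B Proofs for Sections 3 and 4

### B.1 Proof of Proposition 1

**Upper bound.** Choose $i\ne j$ whose rows are at distance $d$. Let $a$ and $a'$ be maximizers in (2) for $g_{ij}(1-\lambda)$ and $g_{ji}(1-\lambda)$. Both token distributions lie in $\mathcal P_\lambda$, so

$$
2D(f)\le g_{ij}(1-\lambda)+g_{ji}(1-\lambda)=\big\langle(a-a')(f_i-f_j)\big\rangle .
$$

Both factors on the right have entries in $[-1,1]$. The right-hand side is therefore at most $\langle|f_i-f_j|\rangle=d/k$, and also at most $\langle a+a'\rangle=2(1-\lambda)$.

**Lower bound.** Suppose every row has mean $\gamma$. The unwatermarked expected score is then $\gamma$. Fix $P_X\in\mathcal P_\lambda$ and let $(X,S)$ follow an optimal coupling. Call $(x,s)$ a *miss* if it has positive probability and $f(x,s)=0$. Let $K$ be the set of columns containing a miss.

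*Case 1: at least two rows vanish on $K$.* This includes $K=\emptyset$. The ones of two such rows together cover a fraction at least $\gamma+\frac d{2k}$ of the columns. None of these columns contains a miss, so

$$
\mathbb E f(X,S)\ge\gamma+\frac d{2k}.
$$

*Case 2: at most one row vanishes on $K$.* For any two misses $(x,s)$ and $(y,t)$, Lemma 1 gives $0\ge f(y,s)+f(x,t)$. Hence the row of every miss vanishes on $K$, and so all misses have the same token $i$.

Suppose $(y,t)$ has positive probability and $y\ne i$. Row $y$ does not vanish on $K$, so $f(y,s)=1$ for some $s\in K$. Applying Lemma 1 to the miss $(i,s)$ and the pair $(y,t)$ gives $f(y,t)\ge1+f(i,t)$. Thus, with probability one,

$$
f(X,S)\ge f(i,S)+\mathbf 1\{X\ne i\}.
$$

Taking expectations yields $\mathbb Ef(X,S)\ge\gamma+1-P_X(i)\ge\gamma+1-\lambda$.

In both cases, $\Psi_f(P_X)\ge\min\{\frac d{2k},1-\lambda\}$. ∎

### B.2 Proof of Theorem 1

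A column with $w$ ones separates $w(m-w)\le\lfloor m^2/4\rfloor$ pairs of rows. Summing over columns gives

$$
\binom m2d\le k\lfloor m^2/4\rfloor,\qquad\text{that is,}\qquad \frac d{2k}\le c_m.\tag{B.1}
$$

Now apply Proposition 1. ∎

### B.3 Proof of Theorem 2

Changing $e$ flips the score, so every row of $f_{\rm bal}$ has $m-1$ ones. Rows $x\ne y$ differ at $(v,e)$ exactly when $(x+y)\cdot v=1$. This holds for $m/2$ vectors $v$, all nonzero, and for both values of $e$. Hence $d=m$ and $\frac d{2k}=\frac m{4(m-1)}$.

In the table of all $\lfloor m/2\rfloor$-element subsets, symmetry makes all row weights equal and all pairwise distances equal. Each column separates exactly $\lfloor m^2/4\rfloor$ pairs, so (B.1) is an equality.

The equality case of Proposition 1 gives both claims. ∎

### B.4 Proof of Theorem 3

The variables $e^{-f(x,s)}/P_X(x)$ are independent exponentials with rates $P_X(x)$, and $T(s)$ indexes the smallest one in column $s$. Thus the $T(s)$ are almost surely uniquely defined and are i.i.d. with law $P_X$. The strong law gives $\widehat P_k\to P_X$.

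Fix $k$ and the table, and let $(X,S)$ follow an optimal coupling. Draw an arrow $x\to T(s)$ whenever $(x,s)$ has positive probability and $x\ne T(s)$. Suppose there were a directed cycle $x_1\to\dots\to x_r\to x_{r+1}=x_1$, arising from columns $s_1,\dots,s_r$. By the definition of $T$,

$$
f(x_\ell,s_\ell)+\log P_X(x_\ell)<f(x_{\ell+1},s_\ell)+\log P_X(x_{\ell+1})\qquad(1\le\ell\le r).
$$

The logarithms cancel when we sum, which contradicts Lemma 1.

Since there is no cycle, we can number the tokens $1,2,\dots$ so that every arrow points to a larger number. Then $\mathbf 1\{X\ne T(S)\}\le T(S)-X$ with probability one, and

$$
\Pr\big(X\ne T(S)\big)\le\sum_x x\big(\widehat P_k(x)-P_X(x)\big)\le m\,\|\widehat P_k-P_X\|_1.\qquad∎
$$

### B.5 Proof of Theorem 4

**Reduction to two tokens.** This step follows [1]. The function $\Psi_f$ is nonnegative, because the product coupling is allowed in (1). It is concave, because mixing couplings mixes their token marginals and their objective values. Its minimum over the polytope $\mathcal P_\lambda$ is therefore attained at a vertex.

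A vertex has at most one coordinate in $(0,\lambda)$, since two such coordinates could be perturbed in opposite directions. As $\frac12\le\lambda<1$, every vertex has the form $\lambda\delta_i+(1-\lambda)\delta_j$ with $i\ne j$. Hence $D(f)=\min_{i\ne j}g_{ij}(\lambda)$. There are finitely many pairs, so it suffices to find the almost sure limit of $g(\lambda)$ for one $g=g_{ij}$.

**The value at a nearby mass.** The function $g$ depends only on the differences $\Delta_s=f(i,s)-f(j,s)$. These are i.i.d. and integrable, with mean zero and quantile function $Q$. Our claim depends only on their joint law, so we may take $\Delta_s=Q(U_s)$ with $U_s$ i.i.d. uniform on $(0,1)$. Set

$$
b_s=\mathbf 1\{U_s>1-\lambda\},\qquad\beta=\langle b\rangle.
$$

Since $Q$ is nondecreasing, $b$ selects $k\beta$ largest entries of $\Delta$. It is therefore a maximizer in (2) at $p=\beta$. The strong law, applied to $b_s$, $\Delta_s$ and $b_s\Delta_s$, gives almost surely

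$$
\beta\to\lambda,\qquad g(\beta)=\langle b\Delta\rangle-\beta\langle\Delta\rangle\to\int_{1-\lambda}^1Q(u)\,du.\tag{B.2}
$$

**Returning to $\lambda$.** Let $p,q\in(0,1)$. Write $p$ as a convex combination of $q$ and $0$ if $p\le q$, and of $q$ and $1$ otherwise. Since $g$ is nonnegative and concave, $g(p)\ge\min\{\frac pq,\frac{1-p}{1-q}\}\,g(q)$. For large $k$ we have $0<\beta<1$, and taking $(p,q)=(\lambda,\beta)$ and $(\beta,\lambda)$ gives

$$
\min\Big\{\frac\lambda\beta,\frac{1-\lambda}{1-\beta}\Big\}\,g(\beta)\ \le\ g(\lambda)\ \le\ \max\Big\{\frac\lambda\beta,\frac{1-\lambda}{1-\beta}\Big\}\,g(\beta).
$$

By (B.2), both outer expressions converge almost surely to $\int_{1-\lambda}^1Q(u)\,du$. ∎
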